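\documentclass[aps,pre,onecolumn,notitlepage]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\bf R}}
\def\cL{{\cal L}}
\def\cN{{\cal N}}
\def\cT{{\cal T}}
\def\cK{{\cal K}}
\def\dv{{\rm div}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{Universality of the leading M\"obius term in the moments of vicious walkers with periodic diffusion constants}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider $N$ Brownian particles on a line, started from the origin and conditioned not to collide up to time $T$, whose diffusion constants form an arbitrary fixed periodic sequence. For identical particles the moments of the positions have an expansion in M\"obius graphs, and the transition from GUE to GOE statistics first appears at relative order $1/N$. For a general periodic sequence no matrix model or determinantal formula is known. We prove that the leading non-orientable term is nevertheless universal. When each particle is weighted by its inverse diffusion constant, this term is the same function of time as for identical particles, with $1/N$ replaced by $1/(\theta N)$. Here $\theta N^2/4$ is the leading term of the survival exponent, and $\theta>1$ unless all the constants are equal. The result is uniform up to and including the final time. We also prove that the fluctuations of these moments undergo the GUE-to-GOE transition, with the Dyson indices $2$ and $1$ replaced by $2\theta$ and $\theta$. The proof uses an exact formula for the energy current and needs no small parameter.
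\end{abstract}

\maketitle

\section{Introduction}

Random walks that are forbidden to meet were named {\it vicious walks} by Fisher, who used them to describe wetting and melting \cite{Fis84}. When the walkers are identical, the Karlin-McGregor determinant \cite{KM59} connects them with random matrices. If they start from the origin and must avoid each other up to time $T$, their positions follow the Gaussian unitary ensemble (GUE) for $t\ll T$ and the Gaussian orthogonal ensemble (GOE) at $t=T$ \cite{KT02}. In between they follow the ensemble of Pandey and Mehta \cite{PM83}.

Katori and Komatsuda \cite{KK03} described this transition through the moments of the positions. They wrote the $2k$-th moment as $M^0+M^1$, where $M^0$ counts orientable gluings of a $2k$-gon and $M^1$ counts non-orientable ones, or {\it M\"obius graphs}. Time enters only through a length scale $c$ and the weight $\gamma$ of a twisted ribbon,
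\begin{equation}
c=\sqrt{\frac{t(2T-t)}{T}},\qquad \gamma=\frac{t}{2T-t}.
\end{equation}
For large $N$ they found, with $C_k$ the Catalan numbers,
\begin{equation}
M^0\sim\Big(\frac{c^2}{2}\Big)^kN^{k+1}C_k,\qquad
M^1\sim\Big(\frac{c^2}{2}\Big)^kN^{k}\sum_{n=1}^k\binom{2k}{k+n}\gamma^n .
\label{eq:KK}
\end{equation}
The first formula is the semicircle law. The second counts gluings that produce the projective plane, and it is the first place where the transition can be seen.

Is this term a consequence of the non-colliding condition itself, or of the determinant? A direct test is to give the walkers {\it unequal diffusion constants}, which destroys the reflection principle. Fisher and Gelfand solved this problem for three walkers \cite{FG88}; see \cite{HMR26} for recent work on that case. For more walkers, exact solutions are known for special families of constants attached to reflection groups, and other choices show numerical signs of quantum chaos \cite{Har17}. The recent universality result \cite{MP26} for the Pandey-Mehta transition concerns Wigner matrices, and Johansson's theorem on the $1/N$ correction \cite{Joh98} starts from an explicit logarithmic interaction. Neither applies here. The harmonic-fluid theory \cite{Hal81} suggests that a single constant should be renormalized, but it is heuristic.

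In the present paper we prove that (\ref{eq:KK}) holds for every periodic sequence of diffusion constants, once the walkers are weighted by their inverse diffusion constants and one constant $\theta$ is inserted. We also determine the joint limit law of these weighted moments throughout the transition.

The difficulty is that $1/N$ is also the order at which microscopic structure can contribute, and this structure changes at the final time. For example, the probability density vanishes quadratically at a collision when $t<T$, but linearly when $t=T$. We show that this change leaves no trace in the moments. By scale invariance, the acceleration of a moment differs from a linear combination of moments only by a local energy density. Energy is conserved, so this error can change only through a current, and we bound the current by the entropy production. The use of scale invariance to close equations of motion is familiar from trapped gases \cite{MS02}. The replacement of a local observable by its mean is a form of the Boltzmann-Gibbs principle \cite{BR84}.

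Section II defines the model and states the results. Section III collects the estimates that replace exact solvability. The energy current is computed in Sec.~IV, where the theorems are proved, and Sec.~V contains concluding remarks. Appendices A and B prove the two lemmas on the kinetic energy.

\section{VICIOUS WALKS AND TRAPPED HARD-CORE GAS}

\subsection{Model and results}

Fix a periodic sequence $D_1,D_2,\dots$ of positive numbers. The $j$-th walker is a Brownian motion with variance $D_jt$. We call $m_j=1/D_j$ its mass, and choose the unit of length so that {\it the average of $m_j$ over a period is $1$}. The configuration space is $\R^N_<=\{x_1<\dots<x_N\}$. We write $r_j=x_{j+1}-x_j$ and $|x|_m^2=\sum_jm_jx_j^2$, while $|\cdot|$ is the Euclidean norm. Constants $C$ do not depend on $N$ or on time, and $N$ is taken large.

Let $\cN(t,x)$ be the probability of no collision up to time $t$, starting from $x$. We use a general fact about Brownian motion in a convex cone \cite{BS97}. Up to a factor there is a unique positive homogeneous harmonic function $h$ vanishing on the boundary. If $p$ is its degree, then $t^{p/2}\cN(t,x)$ converges to a positive multiple of $h(x)$ as $t\to\infty$. Here harmonic means $\sum_jD_j\partial_j^2h=0$, and $p/2$ is the survival exponent.

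The vicious walk from the origin is the Markov process with density
\begin{equation}
\rho_{N,T}(t,x)\propto e^{-|x|_m^2/2t}\,h(x)\,\cN(T-t,x),\qquad 0<t\le T,
\label{eq:density}
\end{equation}
whose transitions are those of the walkers conditioned to survive up to $T$. For $T=\infty$ the factor $\cN$ is replaced by $h$, and $c^2=2t$. We define
\begin{equation}
M_{N,T}(t,k)=\Big\la\sum_{j=1}^Nm_jx_j(t)^{2k}\Big\ra,\qquad
M^0_{N,T}(t,k)=\Big(\frac{c^2}{2t}\Big)^kM_{N,\infty}(t,k),\qquad
M^1_{N,T}=M_{N,T}-M^0_{N,T}.
\end{equation}
For identical walkers these are the moment and its orientable and non-orientable parts in \cite{KK03}.

\begin{theorem}\label{th:mean}
For every periodic sequence normalized as above, the limit $\theta=\lim_{N\to\infty}2p/N^2$ exists. For each fixed $k\ge1$, as $N\to\infty$,
\begin{align}
M^0_{N,T}(t,k)&=\Big(\frac{c^2}{2}\Big)^k\theta^kN^{k+1}\{C_k+o(1)\},\label{eq:M0}\\
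M^1_{N,T}(t,k)&=\Big(\frac{c^2}{2}\Big)^k\theta^kN^{k+1}\,\frac1{\theta N}
\Big\{\sum_{n=1}^k\binom{2k}{k+n}\gamma^n+o(1)\Big\},\label{eq:M1}
\end{align}
uniformly in $0<t\le T$. The number $\theta^2$ lies between the geometric and arithmetic means of the $D_j$ over a period. In particular $\theta>1$ unless all $D_j$ are equal.
\end{theorem}

Let $\cT_k$ be the Chebyshev polynomial, $\cT_k(\cos\vartheta)=\cos k\vartheta$. Let $Y_k(t)$ be $\sum_jm_j\cT_k\big(x_j(t)/(c\sqrt{2\theta N})\big)$ minus the mean of the same quantity for $T=\infty$. The subtracted number does not depend on $t$.

\begin{theorem}\label{th:clt}
Under the same assumption, the finite-dimensional distributions of $\{Y_k(t):k\ge1,\ 0<t\le T\}$ converge, together with their means and covariances, to those of Gaussian processes that are independent for different $k$. The limiting mean is $\gamma^{k/2}/(2\theta)$ for even $k$ and $0$ for odd $k$. For $t\le t'$, with corresponding weights $\gamma\le\gamma'$, the limiting covariance is
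\begin{equation}
\frac{k}{4\theta}\Big\{(\gamma/\gamma')^{k/2}+(\gamma\gamma')^{k/2}\Big\}.
\label{eq:cov}
\end{equation}
\end{theorem}

\subsection{Time reversal}

Consider the Hamiltonian
$$
H=\sum_j\Big(-\frac{D_j}{2}\partial_j^2+\frac{m_j}{2}x_j^2\Big)
$$
on $\R^N_<$ with Dirichlet boundary conditions. Its ground state is $\Omega\propto h\,e^{-|x|_m^2/2}$, with energy $E_0=p+N/2$. We write $\Omega=e^{-U}$ with $\min U=0$, and put
$$
u_j=\partial_j\log\Omega,\qquad A=\nabla^2U,\qquad
\cL=\sum_jD_j\Big(\frac12\partial_j^2+u_j\partial_j\Big).
$$
The eigenvalue equation and its derivative read
\begin{equation}
\sum_jD_j(\partial_ju_j+u_j^2)=|x|_m^2-2E_0,\qquad \cL u_i=m_ix_i.
\label{eq:eigen}
\end{equation}
The sublevel sets of $U$ are compact and $\cL U\le E_0$. So the diffusion generated by $\cL$ stays in $\R^N_<$, and it is reversible for the probability measure $\mu\propto\Omega^2dx$.

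Run backward in time, the vicious walk has drift $D_j\partial_j\log h-x_j/t$. Introduce the time $\tau=-\frac12\log\gamma$, for which $d\tau=-dt/c^2$. Since $1/t-\dot c/c=1/c^2$, It\^o's formula shows that $x(t)/c(t)$, as a function of $\tau\ge0$, is the $\cL$-diffusion started from
$$
\mu_0\propto\Omega\,dx .
$$
From now on $x$ denotes this rescaled position and $\mu_\tau$ its law. The case $T=\infty$ corresponds to $\mu_\infty=\mu$. A bar denotes the mean under $\mu$.

\subsection{An example: the second moment}

Homogeneity of $h$ gives $\cL|x|_m^2=2p+N-2|x|_m^2$ and $\la|x|_m^2\ra_{\mu_0}=p+N$. Hence
\begin{equation}
M_{N,T}(t,1)=\frac{c^2}{2}\,(2p+N+N\gamma)
\label{eq:second}
\end{equation}
for all $N$, and the last term is the M\"obius term of (\ref{eq:M1}). For the higher moments we have no closed equation at finite $N$. We shall show that the equation closes with an error $o(1)$.

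\section{A PRIORI ESTIMATES}

\subsection{Convexity}

\begin{lemma}\label{lem:hess}
The functions $h$ and $\cN(t,\cdot)$ are log-concave. For $i\ne j$ we have $B_{ij}:=\partial_i\partial_j\log h\ge0$, and
\begin{equation}
\partial_i\log h=\sum_{j\ne i}B_{ij}(x_i-x_j),\qquad
\sum_{i<j}B_{ij}(x_i-x_j)^2=p.
\label{eq:B}
\end{equation}
For every vector $w$,
\begin{equation}
w\cdot Aw=|w|_m^2+\sum_{i<j}B_{ij}(w_i-w_j)^2
\ \ge\ |w|_m^2+\frac12\sum_j\frac{(w_{j+1}-w_j)^2}{r_j^2}.
\label{eq:coercive}
\end{equation}
\end{lemma}

\begin{proof}
First impose the ordering only at finitely many times. The path density is then a product of one-dimensional heat kernels and indicators of the lattice $\R^N_<$, so it satisfies $G(x\vee y)G(x\wedge y)\ge G(x)G(y)$. This property is preserved by integrating out variables \cite{KR80} and by limits. Thus $\log\cN$ and $\log h$ have nonnegative mixed derivatives. By translation invariance the rows of their Hessians sum to zero. This gives log-concavity and the equality in (\ref{eq:coercive}). Euler's relation $x\cdot\nabla\log h=p$ and its derivative give (\ref{eq:B}).

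For the inequality, describe each pair $(j,j+1)$ with $j$ even by its center of mass and its gap $r_j$. The operator $\sum D_j\partial_j^2$ has no mixed terms in these coordinates. Regard each such $r_j$ as the length of a vector in $\R^3$. Every remaining ordering constraint bounds a positive combination of these lengths by a linear function of the other coordinates, so the constraints define a convex cone. Its harmonic function $\hat h$ is a limit of survival probabilities. It is therefore invariant under rotations of each vector, and log-concave by Pr\'ekopa's theorem \cite{BL76}.

The radial Laplacian in $\R^3$ is $r^{-1}\partial_r^2\,r$, so uniqueness gives $h\propto\hat h\prod_{j\ {\rm even}}r_j$. Thus $h/\prod_{j\ {\rm even}}r_j$ is log-concave. The same holds for odd $j$, and we average the two inequalities.
\end{proof}

By (\ref{eq:density}), each $\mu_\tau$ has a log-concave density with respect to $e^{-|x|_m^2/2}dx$. Hence ${\rm Var}\,x_j\le D_j$, and Lipschitz functions have Gaussian concentration \cite{BL76,BGL14}. Each gap is a positive log-concave variable, so $\la r_j^2\ra\le2\la r_j\ra^2$. Since $U$ is convex, the distance $|x-x'|_m$ between two $\cL$-diffusions with the same noise does not increase.

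Let $x^*$ be the minimum point of $U$, and put $y=x-x^*$. Integrating the equality in (\ref{eq:coercive}), in its bilinear form, along the segment from $x^*$ to $x$ gives $\sum_jy_j^{n-1}\partial_jU\ge\sum_jm_jy_j^n$ for even $n\ge2$. Integration by parts then gives $\la\sum m_jy_j^n\ra\le(n-1)\la\sum y_j^{n-2}\ra$ under both $\mu_0$ and $\mu$. Moreover
$$
\cL\sum_jm_jy_j^n\le\binom n2\sum_jy_j^{n-2}-n\sum_jm_jy_j^n .
$$
By induction on $n$, $\la\sum y_j^n\ra_{\mu_\tau}=O(N)$ uniformly in $\tau$. Jensen's inequality lets us replace $x^*$ by $\bar x$:
\begin{equation}
\sup_{0\le\tau\le\infty}\Big\la\sum_j(x_j-\bar x_j)^n\Big\ra_{\mu_\tau}=O(N)
\qquad\mbox{for each even }n.
\label{eq:ln}
\end{equation}

\subsection{Entropy production}

Let $\nu=F\mu$, where $F$ is Lipschitz and bounded above and below by positive constants. The evolved density $F_\tau=e^{\tau\cL}F$ has the same properties. Write $\la\cdot\ra_\tau$ for the mean under $\nu_\tau=F_\tau\mu$, and put $s=\nabla\log F_\tau$ and $w_j=D_js_j$. Define
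$$
S=\la\log F_\tau\ra_\tau,\qquad I=\la|w|_m^2\ra_\tau,\qquad J=\la\Gamma\ra_\tau,\qquad
\Gamma=\sum_{i,j}D_iD_j(\partial_is_j)^2+2w\cdot Aw .
$$
Thus $S$ is the relative entropy and $I$ is the Fisher information. The Bakry-\'Emery computation \cite{BGL14} gives
\begin{equation}
(\partial_\tau-\cL)(F_\tau\log F_\tau)=-\tfrac12F_\tau|w|_m^2,\qquad
(\partial_\tau-\cL)(F_\tau|w|_m^2)=-F_\tau\Gamma .
\label{eq:bochner}
\end{equation}
The functions being differentiated are bounded, and the right sides have a fixed sign. So It\^o's formula with localization yields
\begin{equation}
S'=-I/2,\qquad I'=-J\le-2I,\qquad \int_0^\infty\tau J\,d\tau=\int_0^\infty I\,d\tau=2S(0).
\label{eq:dissip}
\end{equation}

Call $\nu$ {\it admissible} if $F$ is Lipschitz, $e^{-5N}\le F\le e^{5N}$, and $\nu\le4\mu_\sigma$ for some $\sigma\ge0$. Then $S(0)\le5N$ and $\nu_\tau\le4\mu_{\sigma+\tau}$. By (\ref{eq:bochner}), $\tau F_\tau|w|_m^2+2F_\tau\log F_\tau$ is a subsolution, bounded on finite time intervals. It is therefore at most $2e^{\tau\cL}(F\log F)\le10NF_\tau$. This gives Hamilton's pointwise bound \cite{Ham93}:
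\begin{equation}
|w|_m^2\le20N/\tau .
\label{eq:hamilton}
\end{equation}

The density of $\mu_0$ is proportional to $e^U$ and has to be truncated. Convexity gives $U(x^*+y/2)\le U(x^*+y)/2$, so $\la e^U\ra_\mu\le2^N$ and $\la e^{U/2}\ra_{\mu_0}\le2^N$. Let $\tilde\mu_0\propto e^{\min(U,4N)}\mu$. Its evolution $\tilde\mu_\tau$ is within $O(e^{-N})$ of $\mu_\tau$ in total variation. For every Lipschitz $G$ with $|G|\le1$, the law proportional to $(2+G)\tilde\mu_\tau$ is admissible.

The energy of a law $\nu$ means the value of the quadratic form of $H$ on the square root of its Lebesgue density. It equals $E_0+I/8$. Apply (\ref{eq:dissip}) to truncations of $\mu_0$ at levels tending to infinity, whose entropies are $O(N)$. By lower semicontinuity,
\begin{equation}
\mbox{the energy of $\mu_\tau$ is at most }E_0+CN/\tau .
\label{eq:excess}
\end{equation}

\subsection{Kinetic energy}

Put $K_j=D_ju_j^2/2$, so that $\bar K_j$ is the kinetic energy of particle $j$ in the ground state. The next lemma says that a state of low energy distributes its kinetic energy in almost the same way.

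\begin{lemma}\label{lem:stab}
Let $\nu=F\mu$ be a probability measure with $\sqrt F$ bounded and locally Lipschitz, and with Fisher information $I$. Then
$$
\sum_j\Big(\la K_j\ra_\nu^{1/2}-\bar K_j^{1/2}\Big)^2\le I/2 .
$$
\end{lemma}

The proof is in Appendix A. There we also define $\theta$ through the energy of the gas in a box, and prove the bounds on it stated in Theorem \ref{th:mean}. The following equation of state is proved in Appendix B. Let $d_j=\max\{1,\min(j,N-j)\}$, and let $\varrho(y)=(2/\pi)\sqrt{1-y^2}$ on $[-1,1]$.

\begin{lemma}\label{lem:eos}
There are numbers $R$ with $R^2/N\to2\theta$ for which the following hold.

(a) $|\bar x_j|\le C\sqrt N$ and $\bar K_j\le CN$. The empirical distribution of the points $\bar x_j/R$ converges to $\varrho$.

(b) For every vector $g$,
$$
\Big|\sum_jg_j\Big\{3\bar K_j-\frac{m_j}{2}(R^2-\bar x_j^2)\Big\}\Big|
\le CN\Big\{|g|+\sum_j(d_j/N)^{1/3}|g_{j+1}-g_j|\Big\}.
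$$

(c) For $\tau>0$, $\la\sum_j(d_j/N)^{2/3}r_j^2\ra_{\mu_\tau}\le C(1+1/\tau)$.
\end{lemma}

Let $g$ be a Lipschitz function or a polynomial. By (a), (\ref{eq:ln}) and the periodicity of the masses,
\begin{equation}
\frac1N\sum_jg(x_j/R)\quad\mbox{and}\quad\frac1N\sum_jm_jg(x_j/R)
\quad\mbox{tend to }\int g\varrho\,dy\ \mbox{ in }L^1(\mu_\tau),
\label{eq:lln}
\end{equation}
uniformly in $\tau$. This proves (\ref{eq:M0}). Comparison with (\ref{eq:second}) gives $2p/N^2\to\theta$.

\section{CALCULATION BY ENERGY CURRENT}

\subsection{Exact identities}

Let $\phi$ be a function with $f=\phi''\in C_c^\infty(\R)$. Put $X[\phi]=\sum_jm_j\phi(x_j)$ and $f_j=f(x_j)$, and similarly for derivatives. Then
\begin{equation}
\cL X[\phi]=\sum_j\Big(\phi_j'u_j+\frac12f_j\Big).
\label{eq:LX}
\end{equation}
Introduce the Chebyshev operator ${\cal C}\phi=x\phi'-(R^2-x^2)\phi''$, which has eigenvalue $k^2$ on $\cT_k(x/R)$. Applying $\cL$ once more and using (\ref{eq:eigen}), we get
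\begin{equation}
\cL^2X[\phi]=X[{\cal C}\phi]+\kappa,\qquad
\kappa=\sum_j\Big[D_j\Big\{f_j(\partial_ju_j+u_j^2)+f_j'u_j+\frac14f_j''\Big\}+m_j(R^2-x_j^2)f_j\Big].
\label{eq:kappa}
\end{equation}
Apart from the term in $f''$, $-\kappa/2$ is the energy density, measured from the chemical potential $R^2/2$ per unit mass and integrated against $f$.

On a bounded convex domain, an $H^1_0$ function with square-integrable Laplacian belongs to $H^2$ \cite{Gri85}. By localization and homogeneity, $\Omega\in H^2$. Hence $u_j$ and $\kappa$ are in $L^2(\mu)$, and so is $1/r_j$ by Hardy's inequality. By (\ref{eq:B}), $\cL X[\phi]$ grows at most linearly. For admissible $\nu$, Dynkin's formula therefore shows that $\la\cL X\ra_\tau$ and $\la\cL^2X\ra_\tau$ are the first two derivatives of $\la X\ra_\tau$. Also $\la\cL^2X\ra_\mu=0$.

\begin{lemma}\label{lem:current}
For admissible $\nu$ and almost every $\tau>0$,
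\begin{equation}
\frac{d}{d\tau}\la\kappa\ra_\tau=\sum_i\Big\la w_if_i'\Big\{3K_i-\frac{m_i}{2}(R^2-x_i^2)\Big\}
+D_i^2\Big\{f_i'u_i(\partial_is_i+s_i^2)+\frac12f_i''u_is_i-\frac18f_i'''s_i\Big\}\Big\ra_\tau .
\label{eq:current}
\end{equation}
\end{lemma}

\begin{proof}
Let $\dv_j=\partial_j+2u_j$, which is minus the adjoint of $\partial_j$ in $L^2(\mu)$. We differentiate (\ref{eq:kappa}), using $\partial_iu_j=\partial_ju_i$. The terms in which the derivative falls on $u$ add up to $\sum_jD_j\dv_j(f_j\partial_ju_i)$. By (\ref{eq:eigen}),
$$
\sum_jD_j\dv_j(f_i\partial_ju_i)=2m_ix_if_i+D_if_i'\partial_iu_i .
$$
We also have $f_i'\partial_iu_i=\dv_i(f_i'u_i)-2f_i'u_i^2-f_i''u_i$. Combining these gives
$$
\partial_i\kappa=\sum_{j\ne i}D_j\dv_j\{(f_j-f_i)B_{ij}\}+2D_i\dv_i(f_i'u_i)
+f_i'\{m_i(R^2-x_i^2)-6K_i\}-D_if_i''u_i+\frac{D_i}{4}f_i''' .
$$
Multiply by $-\frac12\chi D_i\partial_iF_\tau$, where $\chi$ is a smooth cutoff with compact support. Sum over $i$ and integrate by parts under $\mu$. The long-range term drops out, because
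$$
\sum_{i\ne j}D_iD_j(f_j-f_i)B_{ij}\,\partial_i\partial_jF_\tau=0
$$
by antisymmetry.

Now take $\chi$ to be a fixed cutoff function of $U/n$ and let $n\to\infty$. Then $\nabla\chi\to0$ in $L^2(\mu)$. This factor multiplies the bounded function $\nabla F_\tau$ and one of $\kappa$, $f_i'u_i$ and $(f_j-f_i)B_{ij}$. All three are in $L^2(\mu)$, the last because (\ref{eq:B}) bounds it by $p\|f'\|_\infty/|x_i-x_j|$. The other terms converge whenever $J(\tau)<\infty$. The left side tends to $\la\kappa\,\cL F_\tau\ra_\mu=d\la\kappa\ra_\tau/d\tau$, and the right side tends to that of (\ref{eq:current}).
\end{proof}

\subsection{Bound on the current}

Write $\|f\|_*=\|f'\|_\infty+\|f''\|_\infty+\|f'''\|_\infty$.

\begin{lemma}\label{lem:bound}
For admissible $\nu$ and $0<\delta\le1$,
\begin{equation}
\int_0^\infty\min(\tau,1)\Big|\frac{d}{d\tau}\la\kappa\ra_\tau\Big|d\tau
\le CN^{3/2}\|f\|_*\Big\{\sqrt\delta+\sqrt{\frac{S(\delta/2)}{\delta N}}\Big\}.
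\label{eq:integrated}
\end{equation}
In particular, the left side is at most $CN^{3/2}\|f\|_*$.
\end{lemma}

\begin{proof}
We may assume $\|f\|_*=1$. We first show that (\ref{eq:current}) is bounded in absolute value by
\begin{equation}
C(1+\tau^{-1/2})(\sqrt N\,I+N\sqrt J).
\label{eq:pointwise}
\end{equation}
Recall that $2I\le J$ and $I\le20N/\tau$. Lemmas \ref{lem:stab} and \ref{lem:eos}(a) give $\la|u|^2\ra_\tau\le C(N^2+I)$.

{\it The second bracket of (\ref{eq:current}).} Schwarz's inequality bounds all of its terms by (\ref{eq:pointwise}), except the one containing $u_is_i^2$. For that term we integrate by parts:
$$
\la f_i'u_is_i^2\ra_\tau=-\tfrac12\la f_i''s_i^2+2f_i's_i\partial_is_i+f_i's_i^3\ra_\tau .
$$
By (\ref{eq:hamilton}), its total contribution is at most $C(I+\sqrt{IJ}+\sqrt{N/\tau}\,I)$, which is of the required size.

For the first bracket put $g_i=w_if_i'$, and split it as
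$$
\frac{m_i}{2}(x_i^2-\bar x_i^2)+\Big\{3\bar K_i-\frac{m_i}{2}(R^2-\bar x_i^2)\Big\}+3(K_i-\bar K_i).
$$

{\it The first two parts.} By (\ref{eq:ln}) and Lemma \ref{lem:eos}(a), $\la\sum(x_i^2-\bar x_i^2)^2\ra_\tau\le CN^2$. So the first part contributes at most $CN\sqrt I$. For the second part, note that
$$
|g_{j+1}-g_j|\le r_j\Big(\frac{|w_{j+1}-w_j|}{r_j}+|w_j|\Big).
$$
Lemma \ref{lem:eos}(b),(c), Schwarz's inequality and (\ref{eq:coercive}) bound its contribution by $CN(1+\tau^{-1/2})\sqrt J$.

{\it The third part.} For a constant vector $a$ and a law with Fisher information $\tilde I$, Lemmas \ref{lem:stab} and \ref{lem:eos}(a) give
\begin{equation}
\Big|\sum_ia_i\la K_i-\bar K_i\ra\Big|\le\tilde I\max_i|a_i|+C|a|\sqrt{N\tilde I}.
\label{eq:constcoef}
\end{equation}
Our coefficients $g_i$ are random, so we condition on a noisy copy of them. Let $a_i=g_i(x)+\alpha\eta_i$. Here $x$ has law $\nu_\tau$, and the $\eta_i$ are independent of $x$ and of each other, with density $\cos^2(\pi\eta/2)$ on $(-1,1)$. The noise is centered, so replacing $g$ by $a$ does not change the mean that we are estimating.

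Given $a$, the law of $x$ has a density with respect to $\mu$ proportional to $F_\tau(x)$ times the product of the noise densities at $(a_i-g_i(x))/\alpha$. The logarithmic derivative of the noise density has mean $0$ and variance $\pi^2$. Hence the Fisher information $\tilde I$ of the conditional law has mean
$$
I+\frac{\pi^2}{\alpha^2}\sum_{i,j}D_j\la(\partial_jg_i)^2\ra_\tau\le I+\frac{CJ}{\alpha^2}.
$$
The mean of $|a|^2$ is at most $CI+N\alpha^2$. By (\ref{eq:hamilton}), $\max|a_i|\le C\sqrt{N/\tau}+\alpha$.

If $0<J\le N^3$, take $\alpha=(J/N)^{1/4}\le\sqrt N$. Both means are then at most $C(I+\sqrt{NJ})$, and averaging (\ref{eq:constcoef}) over $a$ gives (\ref{eq:pointwise}). If $J>N^3$, the trivial bound $C\sqrt{N/\tau}\,(N^2+I)$ suffices. If $J=0$, then $g=0$. This proves the bound (\ref{eq:pointwise}).

{\it Integration over time.} We have $\min(\tau,1)(1+\tau^{-1/2})\le2\min(\sqrt\tau,1)$. By (\ref{eq:dissip}), the interval $(0,\delta)$ contributes at most $CN^{3/2}\sqrt\delta$. On $(\delta,\infty)$, (\ref{eq:dissip}) gives
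$$
\int_\delta^\infty I\,d\tau=2S(\delta)\le C\sqrt{NS(\delta/2)},\qquad
\Big(\int_\delta^\infty\sqrt J\,d\tau\Big)^2\le\int_\delta^\infty e^{\tau-\delta}J\,d\tau\le2I(\delta)\le\frac{8S(\delta/2)}{\delta}.
$$
These bounds give (\ref{eq:integrated}).
\end{proof}

Fix $\Lambda\ge2$ such that $|\bar x_j|\le(\Lambda-1)R$ for all $j$. Fix also a smooth function $\chi$ that equals $1$ on $[-\Lambda,\Lambda]$ and vanishes outside $[-\Lambda-1,\Lambda+1]$. For $k\ge1$ put
$$
\phi^{(k)}(x)=(\chi\cT_k)(x/R),\qquad X_k=X[\phi^{(k)}]-\la X[\phi^{(k)}]\ra_\mu,\qquad Z_k=\cL X_k+kX_k .
$$
From now on constants may depend on $k$. For this test function $\|f\|_*=O(N^{-3/2})$. By (\ref{eq:B}), $|Z_k|\le CN$ everywhere.

By (\ref{eq:ln}), the probability that some $|x_j|$ exceeds $\Lambda R$ is smaller than any power of $1/N$. So for admissible $\nu$, (\ref{eq:kappa}) shows that the bounded function $v(\tau)=\la X_k\ra_\tau$ satisfies
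$$
v''-k^2v=\la\kappa\ra_\tau-\bar\kappa+O(1/N).
$$
Multiply by $e^{-k\tau}$ and integrate. The left side gives $-v'(0)-kv(0)=-\la Z_k\ra_\nu$. Since $\la\kappa\ra_\tau\to\bar\kappa$, integration by parts on the right side gives
$$
\la Z_k\ra_\nu=\int_0^\infty\frac{1-e^{-k\tau}}{k}\,\frac{d}{d\tau}\la\kappa\ra_\tau\,d\tau+O(1/N).
$$
The weight vanishes at $\tau=0$. This is why the microscopic rearrangement near $t=T$ does not contribute. Lemma \ref{lem:bound} yields
\begin{equation}
|\la Z_k\ra_\nu|\le C\Big\{\sqrt\delta+\sqrt{\frac{S(\delta/2)}{\delta N}}+\frac1N\Big\}.
\label{eq:Z}
\end{equation}

\subsection{Decay of the entropy}

With $\delta=1$, (\ref{eq:Z}) shows that $\la Z_k\ra_\nu$ is bounded. To prove that it tends to zero we need $S(\tau)=o(N)$ for fixed $\tau>0$. We obtain this by applying Lemma \ref{lem:bound} to rapidly oscillating test functions.

\begin{lemma}\label{lem:rigid}
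We have $\la|x-\bar x|^2\ra_{\mu_\tau}=o(N)$, uniformly in $0\le\tau\le\infty$.
\end{lemma}

\begin{proof}
{\it Variances.} Under $\mu_0$ and $\mu$, the Brascamp-Lieb inequality \cite{BL76} gives ${\rm Var}\,x_j\le\la(A^{-1})_{jj}\ra$. Here $(A^{-1})_{jj}$ is the maximum of $w_j^2$ subject to $w\cdot Aw\le1$. Suppose that $j$ belongs to a block of $n$ consecutive particles spanning a length $L$. By (\ref{eq:coercive}), this maximum is at most $C\min(1,1/n+L^2)\le C(1/n+L)$. Partition the labels into blocks with $n$ of order $N^{1/4}$. Since $\la x_N-x_1\ra\le C\sqrt N$, we get
\begin{equation}
\sum_j{\rm Var}\,x_j\le CN^{3/4}\qquad\mbox{under $\mu_0$ and $\mu$}.
\label{eq:trace}
\end{equation}

{\it Mean empirical measures.} Put $\Delta_\tau[g]=\la X[g]\ra_{\tilde\mu_\tau}-\la X[g]\ra_\mu$. For Lipschitz $g$,
\begin{equation}
|\Delta_\tau[g]|\le CN\|g'\|_\infty,\qquad
|\Delta_\tau[g]-\Delta_0[g]|\le CN\sqrt\tau\,\|g'\|_\infty .
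\label{eq:Delta}
\end{equation}
The first bound follows from (\ref{eq:ln}). The second follows from (\ref{eq:dissip}), because $d\Delta_\tau[g]/d\tau=-\frac12\sum_j\la g'(x_j)s_j\ra_\tau$.

Integration by parts in (\ref{eq:LX}) gives $\la\cL X_k\ra_{\mu_0}=-\frac12\sum_j\la f_j\ra_{\mu_0}=O(1)$. Together with (\ref{eq:Z}) for $\nu=\tilde\mu_0$, this gives
\begin{equation}
\Delta_0[\phi^{(k)}]=O(1).
\label{eq:low}
\end{equation}

We claim that $\Delta_0[g]=o(N)$ uniformly over $\|g'\|_\infty\le1$. Take any sequence of such functions with $g(0)=0$, and fix small numbers $0<\epsilon<\eta$. By the Arzel\`a-Ascoli theorem, along a subsequence there is a fixed polynomial $q$ with
$$
|g(Ry)/R-q(y)|\le\epsilon,\qquad|q'(y)|\le2\qquad\mbox{for }|y|\le\Lambda+1 .
$$
We modify $g$ in three steps.

First subtract $R(\chi q)(x/R)$. By (\ref{eq:low}) this changes $\Delta_0$ by $O(R)=o(N)$. The remainder has a Lipschitz constant independent of $\epsilon$, and it is at most $\epsilon R$ in absolute value on $[-R,R]$.

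Next multiply by a cutoff that passes linearly from $1$ at $|x|=(1-2\eta)R$ to $0$ at $|x|=(1-\eta)R$. The Lipschitz constant stays bounded because $\epsilon<\eta$. The discarded part vanishes at both $x_j$ and $\bar x_j$, except for a set of labels of expected size at most $C\eta N+o(N)$. By (\ref{eq:ln}) and Schwarz's inequality, $\Delta_0$ changes by at most $C\sqrt\eta\,N+o(N)$.

Finally mollify on the scale $\eta$, which changes $\Delta_0$ by at most $C\eta N$. The resulting function $\tilde g$ has $|\tilde g|\le\epsilon R$ and $|\tilde g'|\le C$. Its next two derivatives are bounded by a constant $C_\eta$ that depends only on $\eta$.

Define $\phi$ by $\phi''=f=-\tilde g/(R^2-x^2)$ and $\phi(0)=\phi'(0)=0$. Then
$$
{\cal C}\phi=\tilde g+x\phi',\qquad\|f\|_*\le C_\eta/N,\qquad|\phi'|+|(x\phi')'|\le C_\eta\epsilon .
$$
Equation (\ref{eq:kappa}) gives
$$
\Delta_\tau[\tilde g]=\frac{d^2}{d\tau^2}\Delta_\tau[\phi]-\Delta_\tau[x\phi']-(\la\kappa\ra_\tau-\bar\kappa).
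$$
For $\tau\ge\eta$ the last term is at most $C_\eta\sqrt N$ in absolute value, by Lemma \ref{lem:bound}. Integrate against a smooth probability density supported in $(\eta,2\eta)$, move the two derivatives onto this density, and use (\ref{eq:Delta}). We obtain
$$
|\Delta_0[g]|\le(C\sqrt\eta+C_\eta\epsilon)N+o(N).
$$
Letting $\epsilon\to0$ and then $\eta\to0$ proves the claim.

{\it Mean positions.} Let $a_j=\la x_j\ra_{\mu_0}$. By the claim and (\ref{eq:trace}), $\sum_jm_j\{g(a_j)-g(\bar x_j)\}=o(N)$ uniformly over $\|g'\|_\infty\le1$. Both sequences are increasing, so the supremum of this sum equals $\sum_jm_j|a_j-\bar x_j|$. By (\ref{eq:ln}), $\sum_j(a_j-\bar x_j)^4=O(N)$. H\"older's inequality now gives $|a-\bar x|^2=o(N)$.

With (\ref{eq:trace}) this proves the lemma for $\tau=0$ and $\tau=\infty$. For other $\tau$, run two diffusions with the same noise from $\mu_0$ and from $\mu$.
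\end{proof}

\subsection{Mean and fluctuations of the moments}

Since $\mu$ is log-concave, the HWI inequality \cite{OV00} states that $S\le W_2\sqrt I$, where $W_2$ is the quadratic transport distance to $\mu$ in the norm $|\cdot|_m$. For admissible $\nu$, Lemma \ref{lem:rigid} gives $W_2(\nu_\tau,\mu)=o(\sqrt N)$. With (\ref{eq:hamilton}) we get $S(\tau)=o(N)$ for each fixed $\tau>0$, uniformly in $\nu$.

Let $N\to\infty$ and then $\delta\to0$ in (\ref{eq:Z}). This shows that $\la Z_k\ra_\nu\to0$ uniformly over admissible $\nu$. Apply this to $\nu\propto(2+G)\tilde\mu_\tau$, first with $G=0$ and then with Lipschitz approximations to the sign of $Z_k$. We arrive at the closed equation
\begin{equation}
\sup_{\tau\ge0}\big\la|\cL X_k+kX_k|\big\ra_{\mu_\tau}\longrightarrow0 .
\label{eq:closed}
\end{equation}

\begin{proof}[Proof of Theorems \ref{th:mean} and \ref{th:clt}]
We have $\int\cT_k'\cT_l'\varrho\,dy=k^2\delta_{kl}$. Also, $\int\cT_k''\varrho\,dy$ equals $2k$ for even $k$ and $0$ for odd $k$. Put $b_k=1/(2\theta)$ for even $k$ and $b_k=0$ for odd $k$. By (\ref{eq:lln}) and $N/R^2\to1/(2\theta)$,
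\begin{equation}
\sum_jm_j\phi^{(k)\prime}(x_j)\phi^{(l)\prime}(x_j)\to\frac{k^2}{2\theta}\delta_{kl},\qquad
\frac12\sum_j\phi^{(k)\prime\prime}(x_j)\to kb_k
\label{eq:limits}
\end{equation}
in $L^1(\mu_\tau)$, uniformly in $\tau$.

Let $G=\exp(i\sum_la_lX_l)$, with finitely many real coefficients $a_l$. Since $\mu_0\propto\Omega\,dx$, integration by parts gives
$$
\la G\,\cL X_k\ra_{\mu_0}=-\sum_j\Big\la\phi^{(k)\prime}(x_j)\partial_jG+\frac12\phi^{(k)\prime\prime}(x_j)G\Big\ra_{\mu_0}.
$$
By (\ref{eq:closed}) and (\ref{eq:limits}),
\begin{equation}
\la GX_k\ra_{\mu_0}=\Big(b_k+\frac{ik}{2\theta}a_k\Big)\la G\ra_{\mu_0}+o(1),
\label{eq:stein}
\end{equation}
locally uniformly in the coefficients. This is a differential equation for the characteristic function. It shows that under $\mu_0$ the $X_k$ converge to independent Gaussian variables with means $b_k$ and variances $k/(2\theta)$.

Along the diffusion,
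$$
X_k(\tau)=e^{-k\tau}X_k(0)+\int_0^\tau e^{-k(\tau-\sigma)}\{Z_k(\sigma)\,d\sigma+d{\cal M}_k(\sigma)\},
$$
where ${\cal M}_k$ is a continuous martingale. The derivative of the bracket of ${\cal M}_k$ and ${\cal M}_l$ is the first sum in (\ref{eq:limits}), and it is bounded. By the martingale central limit theorem, the ${\cal M}_k$ converge to independent Brownian motions with variance $k^2/(2\theta)$ per unit time, independent of the initial values. The term containing $Z_k$ tends to zero by (\ref{eq:closed}).

The limits are therefore independent Ornstein-Uhlenbeck processes, with mean $b_ke^{-k\tau}$ and covariance
$$
\frac{k}{4\theta}\Big\{e^{-k|\tau-\tau'|}+e^{-k(\tau+\tau')}\Big\}.
$$
Since $e^{-\tau}=\sqrt\gamma$, this is (\ref{eq:cov}). Taking means, and using (\ref{eq:closed}) and (\ref{eq:stein}) with $G=1$, gives
\begin{equation}
\la X_k\ra_{\mu_\tau}=b_k\gamma^{k/2}+o(1)\qquad\mbox{uniformly in }\tau .
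\label{eq:meanX}
\end{equation}
The covariances converge by Gaussian concentration, because the Lipschitz constant of $X_k$ is bounded.

The cutoff $\chi$ can be removed by (\ref{eq:ln}). Replacing $R$ by $\sqrt{2\theta N}$ transforms $X_1,\dots,X_k$ by a matrix that tends to the identity. This proves Theorem \ref{th:clt}. Finally,
$$
(2y)^{2k}=\binom{2k}{k}+2\sum_{n=1}^k\binom{2k}{k+n}\cT_{2n}(y),
$$
so (\ref{eq:meanX}) gives (\ref{eq:M1}). The other statements of Theorem \ref{th:mean} are proved in Sec.~III~C and Appendix A.
\end{proof}

\section{CONCLUDING REMARKS}

Theorem \ref{th:mean} can be written in terms of the one-point Green function
$$
G_{N,T}(t,z)=\Big\la\frac1N\sum_j\frac{m_j}{z-x_j(t)/(c\sqrt{\theta N})}\Big\ra,
$$
where $x_j(t)$ is the original position. Coefficient by coefficient as a series in $1/z$,
$$
\theta N\{G_{N,T}(t,z)-G_{N,\infty}(t,z)\}\longrightarrow
\frac1{\sqrt{z^2-2}}\,\frac{\gamma a}{1-\gamma a},\qquad a=\frac12\big(z-\sqrt{z^2-2}\big)^2 .
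$$
The limit is the function $G_T^{(1)}$ of \cite{KK03}. Thus gluings of the projective plane still govern the transition, although the model has no Wick expansion. Likewise, the equal-time variance $k(1+\gamma^k)/(4\theta)$ corresponds to two polygons joined by $k$ ribbons that are all untwisted or all twisted.

The two extreme variances, and the difference between the two extreme means, are those of the log-gas \cite{Joh98} with $\beta=2\theta$ and $\beta=\theta$. For alternating masses $1\pm\epsilon$, Theorem \ref{th:mean} gives
$$
(1-\epsilon^2)^{-1/4}\le\theta\le(1-\epsilon^2)^{-1/2},
$$
so these indices can be arbitrarily large. At short distances, however, the exponents of repulsion remain $2$ and $1$, because $h$ vanishes linearly on each face of $\R^N_<$.

We have identified only the leading terms of $M^0$ and $M^1$, with no rate of convergence, and only for moments weighted by the masses. Periodicity enters the proof through the estimate (\ref{eq:box}) below and the boundedness of the partial sums of $m_j-1$. We do not know whether (\ref{eq:M1}) holds for independent random diffusion constants, or whether the Klein bottle term, of relative order $1/N^2$, is also universal.

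\appendix

\section{CONVEXITY OF THE GROUND-STATE ENERGY}

We use the following inequality of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM04}. Suppose that a probability measure has a log-concave density with respect to the standard Gaussian measure. Then ${\rm Var}\,G\le\frac12\la|\nabla G|^2\ra$ for every smooth square-integrable $G$ with $\la\nabla G\ra=0$. The resulting (B)-theorem has been applied to Dirichlet eigenvalues of convex bodies by Schmuckenschl\"ager \cite{Sch11} and by Faifman and Polterovich \cite{FP26}. We need a version with a potential, so we give the argument.

Let $V$ be $|x|_m^2/2$ on $\R^N_<$, or $0$ on a bounded convex domain, and let it be $+\infty$ elsewhere. Let $E(z)$ be the lowest eigenvalue of $H_z=-\frac12\sum_je^{z_j}D_j\partial_j^2+V$. We claim that {\it $E$ is convex in $z$}.

Approximate ${\rm tr}\,e^{-tH_z}$ by the Feynman-Kac integral ${\cal Z}(z)$ over closed polygons with $n$ time steps. Integrating out the starting point leaves a Gaussian integral over increments whose sum is zero. Its weight is log-concave by Pr\'ekopa's theorem, and it is invariant under cyclic shifts of the increments. Each increment therefore has mean zero.

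Let $\xi_{lj}$ be the $l$-th increment of particle $j$, divided by $(e^{z_j}D_jt/n)^{1/2}$. Given a direction $a$, put $G=\frac12\sum_{l,j}a_j\xi_{lj}^2$. The second derivative of $\log{\cal Z}$ in the direction $a$ is ${\rm Var}\,G-\frac12\la|\nabla G|^2\ra$. This is nonpositive because $\la\nabla G\ra=0$. Letting $n\to\infty$ shows that $-t^{-1}\log{\rm tr}\,e^{-tH_z}$ is convex, and letting $t\to\infty$ proves the claim.

\begin{proof}[Proof of Lemma \ref{lem:stab}]
Using $\Omega$ as a trial state gives $E(z)\le E_0+\sum_j(e^{z_j}-1)\bar K_j$, with equality at $z=0$. Convexity then gives $E(z)\ge E_0+\sum_jz_j\bar K_j$.

Let $\cK_j=\frac12D_j\la(u_j+s_j/2)^2\ra_\nu$ be the kinetic energy of particle $j$ in the state $\nu$. The variational principle gives $E(z)\le E_0+I/8+\sum_j(e^{z_j}-1)\cK_j$. Choosing $e^{z_j}=\bar K_j/\cK_j$, we get
$$
\frac I8\ge\sum_j\Big\{\cK_j-\bar K_j-\bar K_j\log\frac{\cK_j}{\bar K_j}\Big\}
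\ge\sum_j\big(\cK_j^{1/2}-\bar K_j^{1/2}\big)^2 .
$$
The triangle inequality in $L^2(\nu)$ gives $\sum_j(\cK_j^{1/2}-\la K_j\ra_\nu^{1/2})^2\le I/8$. The two bounds together prove the lemma.
\end{proof}

We now define $\theta$. Let $\lambda_{a,b}$ be the lowest Dirichlet eigenvalue of $-\frac12\sum_{j=a}^bD_j\partial_j^2$ on $\{0<x_a<\dots<x_b<1\}$, with $\lambda_{a,b}=0$ for $a>b$. Then
$$
\lambda_{a,j-1}^{1/3}+\lambda_{j+1,b}^{1/3}\le\lambda_{a,b}^{1/3}\le\lambda_{a,j}^{1/3}+\lambda_{j+1,b}^{1/3}.
$$
For the first inequality, fix $x_j$ and drop its kinetic energy. For the second, put the two groups in adjacent intervals. In both cases use $\min_{0<y<1}\{\alpha^3/y^2+\beta^3/(1-y)^2\}=(\alpha+\beta)^3$.

By subadditivity and periodicity, $\ell=\lim_n\lambda_{a,a+n}^{1/3}/n$ exists and does not depend on $a$. Now repeat a group of $n=b-a+1$ particles periodically. The second inequality gives $\lambda_{a,b}^{1/3}\ge n\ell$ when $n$ is a multiple of the period. The first gives $\lambda_{a,b}^{1/3}\le(n+1)\ell$ when $n+1$ is a multiple of the period. Since $\lambda_{a,b}$ increases with the group,
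\begin{equation}
|\lambda_{a,b}^{1/3}-(b-a)\ell|\le C\qquad(a\le b).
\label{eq:box}
\end{equation}
We set $\theta=\sqrt{6\ell^3}/\pi$.

If all the constants equal $D$, the free-fermion formula gives $\ell^3=\pi^2D/6$. The eigenvalue $\lambda_{1,n}$ is convex in $(\log D_j)$ by the claim above, and concave in $(D_j)$ by the variational principle. Apply Jensen's inequality to the shifts of the sequence over one period, and let $n\to\infty$. This places $\theta^2$ between the geometric and arithmetic means of the $D_j$. Their harmonic mean is $1$, so $\theta>1$ unless they are all equal.

\section{EQUATION OF STATE}

Here we prove Lemma \ref{lem:eos}. The notation $\alpha\asymp\beta$ means that $\alpha/\beta$ is bounded above and below by positive constants. By translation invariance of $h$ and $\cN$, the center of mass has mean zero under each $\mu_\tau$. Define the pressure
$$
P_j=\sum_{i>j}m_i\bar x_i .
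$$
It vanishes at $j=0$ and $j=N$, and it is concave as a function of $m_1+\dots+m_j$.

\medskip\noindent{\it Step 1: lower bounds.}
Conditioning on $x_a$ and $x_b$ and using Jensen's inequality gives
\begin{equation}
\sum_{a<j<b}\bar K_j\ge\frac{\lambda_{a+1,b-1}}{L^2},\qquad L=\bar x_b-\bar x_a .
\label{eq:lower}
\end{equation}
The ground state of a box of length $\sqrt N$, used as a trial state, shows that $E_0\le CN^2$. Taking $a$ and $b$ near $N/4$ and $3N/4$, we get $L\ge\sqrt N/C$. Hence $\max_jP_j=\frac12\sum_jm_j|\bar x_j|\ge N^{3/2}/C$, and by concavity
\begin{equation}
P_j\ge d_j\sqrt N/C\qquad(1\le j<N).
\label{eq:Plow}
\end{equation}
In particular $d_j\le CP_j^{2/3}$. By (\ref{eq:ln}), the same bounds hold if the means are taken under $\mu_\tau$.

\medskip\noindent{\it Step 2: replacing a block.}
Given $a<b$ and $L'>0$, we build a trial law from three independent pieces. The positions $x_1,\dots,x_a$ have their joint law under $\mu$. The gaps $r_a,\dots,r_{b-1}$ have their joint law in the ground state of the particles $a,\dots,b$ in a box of length $L'$. The gaps $r_b,\dots,r_{N-1}$ have their joint law under $\mu$. We translate the result so that its center of mass has mean zero, and call its mean $\bar x'$.

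Taking a marginal does not increase the Fisher information in any given direction, and the contributions of independent pieces add. So the new kinetic energy is at most $\sum_{j\le a}\bar K_j+\sum_{j\ge b}\bar K_j+\lambda_{a,b}/L'^2$. Only the variances of the $x_j$ with $j>a$ change, and each of them is at most $C(1+L'^2)$. Also
$$
\tfrac12(|\bar x'|_m^2-|\bar x|_m^2)=\sum_{a\le j<b}P_j(\bar r_j'-\bar r_j)+\tfrac12|\bar x'-\bar x|_m^2 .
$$
The trial energy is at least $E_0$, so
\begin{equation}
\sum_{a<j<b}\bar K_j+\sum_{a\le j<b}P_j\bar r_j
\le\frac{\lambda_{a,b}}{L'^2}+L'\max_{a\le j<b}P_j+Cd(1+L'^2)+\frac12|\bar x'-\bar x|_m^2 .
\label{eq:upper}
\end{equation}
Here we may take $d=\min(N-a,b)$, by using the reflected construction when necessary. The last term is at most $Cd(L+L')^2$. If $b=N$, the term $\bar K_N$ may be added on the left, and likewise $\bar K_1$ if $a=1$.

Take $(a,b)=(j,j+1)$ and $L'=P_j^{-1/3}$. The last term of (\ref{eq:upper}) is then $\frac12m'(\bar r_j'-\bar r_j)^2$, where $m'$ is the reduced mass of the groups $\{i\le j\}$ and $\{i>j\}$. The pressure $P_j$ is $m'$ times the distance between their mean centers of mass, so $m'\bar r_j\le P_j$. The last term is therefore at most $\frac12P_j\bar r_j+Cd_j$, and we obtain
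\begin{equation}
\bar r_j\le CP_j^{-1/3}.
\label{eq:gap}
\end{equation}
Summing over $j$ and using (\ref{eq:Plow}) gives $|\bar x_j|\le C\sqrt N$. Hence $P_j\asymp d_j\sqrt N$ for $j<N$. Applying (\ref{eq:upper}) to two or three consecutive particles now gives
\begin{equation}
\bar K_j\le C(d_j\sqrt N)^{2/3}\le CN.
\label{eq:Kbound}
\end{equation}

\medskip\noindent{\it Step 3: proof of (c).}
Repeat the argument for (\ref{eq:gap}) with $\mu_\tau$ in place of $\mu$. By (\ref{eq:excess}), the right side of (\ref{eq:upper}) acquires an extra term $CN/\tau$. This gives $\la r_j\ra_{\mu_\tau}\le C(1+1/\tau)\sqrt N/d_j$. Since $\la r_j^2\ra\le2\la r_j\ra^2$, the sum in (c) is at most
$$
C(1+1/\tau)N^{-1/6}\sum_jd_j^{-1/3}\la r_j\ra_{\mu_\tau}.
$$
By (\ref{eq:gap}), $\sum_jd_j^{-1/3}\bar r_j\le CN^{1/6}$. By (\ref{eq:ln}) with $n=6$, $|\la x_j\ra_{\mu_\tau}-\bar x_j|\le CN^{1/6}$. The weights $d_j^{-1/3}$ have bounded total variation, so summation by parts proves (c).

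\medskip\noindent{\it Step 4: a local virial identity.}
The linear flow that dilates $r_j$, keeping $x_1$ and all other gaps fixed, preserves $\R^N_<$. The energy of $\Omega$ is stationary under it. With $\pi_j=\sum_{i>j}u_i$, this means
$$
\la(D_{j+1}u_{j+1}-D_ju_j)\pi_j\ra_\mu=\Big\la r_j\sum_{i>j}m_ix_i\Big\ra_\mu .
$$
The left side is $2\bar K_{j+1}+\zeta_{j+1}-\zeta_j$, where $\zeta_j=D_j\la u_j\pi_j\ra_\mu$. Integration by parts gives $\la u_iu_j\ra_\mu=\frac12\la A_{ij}\ra_\mu$. The matrix $A$ is diagonally dominant by Lemma \ref{lem:hess}, so $|\zeta_j|\le2\bar K_j$.

By Lemma \ref{lem:hess} and the FKG inequality \cite{KR80}, the covariances of the positions are nonnegative. Integration by parts along $(1,\dots,1)$ gives $\sum_im_i{\rm Cov}(x_i,x_j)=1/2$. Therefore
\begin{equation}
2\bar K_{j+1}+\zeta_{j+1}-\zeta_j=P_j\bar r_j+O(1).
\label{eq:virial}
\end{equation}

\medskip\noindent{\it Step 5: blocks of bounded length.}
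Put $e_j=\ell(P_j/2)^{2/3}$. Partition the labels with $d_j\ge N^{1/4}$ into consecutive blocks. A block near $j$ is chosen to have size of order $P_j^{1/3}$ and at most $d_j/2$.

Let the gaps $a,\dots,b-1$ lie in one block, and write $n=b-a$, $P=P_a$ and $e=e_a$. Then $L\le C$ by (\ref{eq:gap}), and $P_j=P+O(n\sqrt N)$ for $a\le j\le b$. Set
$$
{\cal E}=P^{1/3}\sqrt N\asymp N(d_a/N)^{1/3}.
$$
Each of $P^{2/3}$, $d_a$ and $n\sqrt N$ is $O({\cal E})$.

We have $\min_{y>0}(\lambda/y^2+Py)=3\lambda^{1/3}(P/2)^{2/3}$, and for $\lambda=\lambda_{a,b}$ the minimizer is $O(1)$. Take it as $L'$ in (\ref{eq:upper}). Together with (\ref{eq:lower}) and (\ref{eq:box}), this gives $\sum_{a<j<b}\bar K_j+PL=3ne+O({\cal E})$. Summing (\ref{eq:virial}) and using (\ref{eq:Kbound}) gives $2\sum_{a<j<b}\bar K_j=PL+O({\cal E})$. The partial sums of $m_j-1$ are bounded, and $e_j=e+O(\sqrt N)$ in the block. We conclude that
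\begin{equation}
\sum_{a\le j<b}(\bar K_j-m_je_j)=O({\cal E}),\qquad PL=2ne+O({\cal E}).
\label{eq:block}
\end{equation}

\medskip\noindent{\it Step 6: the radius.}
Let $Q_j=6e_j+\bar x_j^2$, and define $R^2=Q_{\lfloor N/2\rfloor}$. Across a block or part of a block,
\begin{align*}
P_b-P_a&=-n\bar x_a+O(\sqrt N),\\
6(e_b-e_a)&=\frac{4e}{P}(P_b-P_a)+O(NP^{-2/3}),\\
\bar x_b^2-\bar x_a^2&=2\bar x_aL+O(1).
\end{align*}
By (\ref{eq:block}) the main terms cancel, and $Q_b-Q_a=O(NP^{-2/3})=O(\sqrt N)$. For a full block this error is $O(\sqrt N/d_a)$ per label.

In the two end zones $d_j<N^{1/4}$, both $e_j$ and $\bar K_j$ are $O(\sqrt N)$. By (\ref{eq:gap}) these zones have length $O(1)$, so $Q_j$ varies there by $O(\sqrt N)$. Summing outward from the middle gives
\begin{equation}
|Q_j-R^2|\le C\sqrt N\log(N/d_j),\qquad\sum_j(Q_j-R^2)^2\le CN^2 .
\label{eq:Q}
\end{equation}

Fix $\eta>0$. For blocks with $d_a\ge\eta N$, (\ref{eq:block}) and (\ref{eq:Q}) give
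$$
\frac nL=\frac{P}{2e}(1+o(1))=\frac{\sqrt{R^2-\bar x_a^2}}{\pi\theta}(1+o(1)).
$$
At the two labels where $d_j$ is nearest to $\eta N$, we have $|R^2-\bar x_j^2|\le C\eta^{2/3}N+o(N)$. For small $\eta$ these two positions have opposite signs, by Step 1. Letting $\eta\to0$ shows that $N\sim R^2/(2\theta)$ and that the limiting distribution is $\varrho$. This completes the proof of (a).

\medskip\noindent{\it Step 7: proof of (b).}
The bracket in (b) equals
$$
3(\bar K_j-m_je_j)+\frac{m_j}{2}(Q_j-R^2).
$$
By (\ref{eq:Q}), the second term contributes at most $CN|g|$. So does the first term in the end zones. On a block of size $n$, (\ref{eq:block}) and summation by parts bound the contribution of the first term by
$$
C{\cal E}\Big\{\frac1n\sum_j|g_j|+\sum_j|g_{j+1}-g_j|\Big\},
$$
where the sums run over the block. The sum of $1/n$ over all blocks is at most $C\sum_{j<N}P_j^{-2/3}\le C$. By Schwarz's inequality, the first terms in the braces therefore add up to at most $C|g|$. Since ${\cal E}\asymp N(d_j/N)^{1/3}\le N$ on the block, (b) follows. \qed

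\end{document}
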